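\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dom}{dom}
\newcommand{\indic}{\mathbf{1}}

\title{Learning by Local Repair:\\
DNF Formulas in Time $n^{O(\sqrt{\log\log n})}$ from Logarithmically Local Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jackson's theorem learns DNF formulas under the uniform distribution in polynomial time, using membership queries that may lie far from every example. Awasthi, Feldman and Kanade restricted the queries to Hamming distance $O(\log n)$ from the examples, obtained running time $n^{O(\log\log n)}$, and left polynomial time open. We reduce the running time to $n^{O(\sqrt{\log\log n})}$ with queries of the same logarithmic radius. More precisely, $s$-term DNF formulas are learnable to error $\varepsilon$ in time $\poly(n)\,(s/\varepsilon)^{O(\sqrt{\log\log(s/\varepsilon)})}$, with radius $O(\log(s/\varepsilon))$ and a hypothesis of polynomial size. The learner perturbs an example on a sparse random set of coordinates and asks whether a few flips elsewhere can restore a negative label. A coding argument shows that, for almost every negative example, all small perturbations avoiding logarithmically many coordinates can be repaired. The repairable perturbations define a surrogate for the negative class, which either isolates a given term or exposes a sizeable part of it. Polynomial time remains open.
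\end{abstract}

\section{Introduction}

\citet{jackson} proved that polynomial-size DNF formulas are learnable in polynomial time under the uniform distribution with membership queries. His algorithm finds large Fourier coefficients by the method of \citet{km}, which resamples long blocks of coordinates and therefore asks about points unlike any example. Since human labellers answer such questions poorly, \citet{afk} introduced \emph{local} queries, which must lie close to a random example. With radius $O(\log n)$ they learned decision trees in polynomial time and DNF formulas in time $n^{O(\log\log n)}$. They asked whether DNF formulas can be learned efficiently in this model. To our knowledge their bound has not been improved.

We lower the exponent from $\log\log n$ to $\sqrt{\log\log n}$. The earlier algorithm searches for the large Fourier coefficients of the target. We search instead for those of a surrogate function built from local queries. Split the coordinates at random into a sparse part, used for perturbations, and a dense part, used for repairs. If all variables of a term fall in the sparse part, a perturbation that satisfies the term cannot be repaired. Most other perturbations of a negative example can be, so one example vouches for a large subcube of the sparse part. On that part the learner can evaluate its own construction everywhere, however small the query radius.

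\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item We learn polynomial-size DNF formulas to inverse-polynomial error in time $n^{O(\sqrt{\log\log n})}$ with $O(\log n)$-local queries (Theorem~\ref{thm:main}).
\item We prove a repair lemma for arbitrary subsets of the cube. It has an exponential tail and allows the coordinates to be chosen adaptively (Lemma~\ref{lem:repair}).
\item We show that each way in which the surrogate can fail yields a polynomial-size list, one member of which contains many new variables of the term being sought (Lemmas~\ref{lem:exits} and~\ref{lem:containers}).
\end{enumerate}

\paragraph{Scope.} The result is unconditional and holds for every DNF formula. It concerns the uniform distribution and noiseless labels, and the hypothesis is a circuit. It falls short of the polynomial bound that \citet{afk} asked for. Section~\ref{sec:cost} identifies the remaining cost.

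\section{Formal Setup}\label{sec:setup}

Let $f:\{0,1\}^n\to\{0,1\}$ be a DNF formula with at most $s$ terms, and let $A=f^{-1}(0)$. We identify a term with the subcube satisfying it. For $B\subseteq[n]$, the point $x\oplus B$ is $x$ with the coordinates in $B$ flipped. Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat g(S)=\E[g\chi_S]$. Logarithms are to base two.

\begin{definition}[Local queries]
The learner receives independent examples $(x,f(x))$ with $x$ uniform. A query for $f(z)$ is \emph{$r$-local} if $z$ is within Hamming distance $r$ of one of these examples.
\end{definition}

We use three published results.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item \emph{Switching lemma} \citep{hastad,odonnell}. Leave each variable free with probability $p$ and fix the others uniformly. A DNF of width $\ell$ then has decision-tree depth at least $k$ with probability at most $(5p\ell)^k$.
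\item \emph{Sparsification} \citep{lwz}. In a DNF of width $\ell$, some $(2+\ell^{-1}\log(1/\xi))^{O(\ell)}$ of the terms cover all satisfying assignments apart from a set of uniform measure at most $\xi$.
\item \emph{Fourier search} \citep{km}. Given unrestricted evaluation access to $g:\{0,1\}^n\to[-1,1]$, one can list $O(\xi^{-2})$ sets that include every $S$ with $|\hat g(S)|\ge\xi$. For failure probability $\zeta$ the time is $\poly(n,1/\xi,\log(1/\zeta))$.
\end{enumerate}

For a sufficiently large absolute constant $w_0\ge10$, put
\[
w=\lceil2\log(s/\varepsilon)\rceil+w_0,\quad k=4w,\quad
\Lambda=\big\lceil\sqrt{\log w}\,\big\rceil,\quad u=\lceil k/\Lambda\rceil,\quad
q=\frac1{320k^2},\quad \delta=\frac{4^{-\Lambda}}{64}.
\]
Thus $w^{O(u)}=2^{O(\Lambda w)}$. We call a computation \emph{affordable} if it takes time $\poly(n)2^{O(\Lambda w)}$ and makes only $O(w)$-local queries. Let $M=2^{O(w)}$ be the bound in (T2) for $\ell=2k$ and $\xi=2^{-k}$, and put
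\[
\kappa=2^{-2k}/M,\qquad \tau=2^{-w}\kappa/16,\qquad \eta=2^{-w}\tau/3 .
\]
All three numbers are $2^{-O(w)}$, with constants that do not depend on $\Lambda$.

\begin{definition}[Invariant core]
Throughout, $R\subseteq[n]$ contains each coordinate independently with probability $q$, and
\[
A^R=\{x:\ x\oplus B\in A\text{ for all }B\subseteq R\}.
\]
This is a subset of $A$ that is invariant under flipping any coordinate in $R$.
\end{definition}

\begin{definition}[State]
A \emph{state} consists of a partition $[n]=X\cup Y$, a partial assignment $\sigma$ to at most $w$ coordinates, a set $H$ of $w^{O(1)}$ coordinates, and a set $W\subseteq(X\cap H)\setminus\dom\sigma$. We write $Q$ for the subcube of points consistent with $\sigma$, and $\E_Q$ for the uniform average over $Q$.

Let $T$ be a term of $f$ with variable set $I$, where $|I|\le w$. The state is \emph{aligned with $T$} if $\sigma$ consists of literals of $T$, $I\subseteq X$, and $(I\cap H)\setminus\dom\sigma\subseteq W$.
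\end{definition}

The assignment $\sigma$ records the literals guessed so far, and $H$ is the set on which exhaustive search is performed.

\begin{definition}[Repair and the surrogate]\label{def:nu}
In a given state, the \emph{repairable} points are
\[
A_0^R=\{z:\ z\oplus B\in A^R\text{ for some }B\subseteq Y\cap H\text{ with }|B|\le4u\}.
\]
For $x\in\{0,1\}^n$ and $y\in\{0,1\}^W$, let $G_{x,R}(y)=1$ if
\[
x\oplus V\in A_0^R\quad\text{for every }V\subseteq\{i\in W:y_i\ne x_i\}\text{ with }|V|\le2u,
\]
and let $G_{x,R}(y)=0$ otherwise. The \emph{surrogate} is $\nu=\E_R\nu_R$, where
\[
\nu_R(z)=\E_x\,G_{x,R}(z_W)
\]
and $x$ is obtained from $z$ by resampling the coordinates in $W$ uniformly.
\end{definition}

These objects depend on the partition $X\cup Y$ only through its restriction to $H$. Fourier coefficients of $\nu$ are always taken on $Q$.

\section{Main Result}\label{sec:main}

\begin{theorem}[DNF from local queries]\label{thm:main}
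Given $s$ and $\varepsilon\in(0,1/4]$, there is an algorithm that, for every $s$-term DNF formula $f$, outputs with probability at least $2/3$ a circuit $h$ of size $\poly(n,s/\varepsilon)$ with $\Pr_x[h(x)\ne f(x)]\le\varepsilon$. It makes only $O(\log(s/\varepsilon))$-local queries and runs in time
\[
\poly(n)\cdot(s/\varepsilon)^{O\left(\sqrt{\log\log(s/\varepsilon)}\right)}.
\]
\end{theorem}

\begin{remark}[Reading the bound]
For $s/\varepsilon=\poly(n)$ the radius is $O(\log n)$ and the time is $n^{O(\sqrt{\log\log n})}$. The time is polynomial in $n$ whenever $s/\varepsilon\le n^{O(1/\sqrt{\log\log n})}$.
\end{remark}

The proof treats one term at a time. It needs $\nu$ to be noticeable on almost all of $A$, negligible on the term, and reconstructible from coefficients that can be found. The repair, exit and coverage arguments appear in this section. Lemmas~\ref{lem:core}, \ref{lem:containers} and~\ref{lem:fit} are proved in Appendix~\ref{app:proofs}.

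\begin{lemma}[The core is large and locally testable]\label{lem:core}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item The points $x\in A$ with $\Pr_R[x\in A^R]<1/2$ have measure at most $2^{-k}$.
\item Let $w\le t\le(k\log k)/3$. In time $\poly(n)2^{O(t)}$ and with $1$-local queries, one can construct a test for ``$x\in A^R$'' that runs in time $\poly(n)2^{O(t)}$ and queries only within distance $k$ of $x$. With probability at least $0.99$ over the construction, its error over independent uniform $x$ and $R$ is at most $3\cdot2^{-t}$.
\end{enumerate}
\end{lemma}

\begin{remark}[Estimation]\label{rem:est}
Every sample used below is computed from one uniform example $x\in Q$, at most two independent copies of $R$, private coins, and the answers to ``$x\oplus B\in A^R$''. Here $B$ ranges over $2^{O(\Lambda w)}$ sets of size $O(w)$, fixed before $x$ and $R$ are drawn. Examples in $Q$ come from rejection sampling, and each $x\oplus B$ has density at most $2^w$ relative to uniform.

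Apply Lemma~\ref{lem:core}(ii) with $t$ a large constant multiple of $\Lambda w$, which is permitted when $w_0$ is large. By a union bound, substituting the test changes a sample with probability far below every accuracy we require, all of which are $2^{-O(w)}$. By Hoeffding's inequality, we can then affordably estimate the means of $\poly(n)2^{O(\Lambda w)}$ bounded samples of this kind, with total failure probability $2^{-2w}$. We therefore analyse the exact sets $A^R$.
\end{remark}

\begin{lemma}[Local repair]\label{lem:repair}
Fix $\Omega\subseteq\{0,1\}^n$. Label each coordinate independently, $X$ with probability $\delta$ and $Y$ otherwise, and give it an independent fair coin. Explore a sequence of distinct coordinates, where each choice, and the decision to stop, is determined by the labels of the coordinates already explored. Let $Y'$ consist of the explored coordinates labelled $Y$, and $W'$ of those labelled $X$ whose coin shows heads. Let $x$ be uniform and independent of all this.

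With probability at least $1-2^{-k}$, either $x\notin\Omega$ or there is a set $F$ with $|F|\le k$ such that every $V\subseteq W'\setminus F$ admits a set $B\subseteq Y'$ with
\[
x\oplus V\oplus B\in\Omega\qquad\text{and}\qquad |B|\le2u+|V|.
\]
\end{lemma}

\begin{proof}
Put $\lambda=8\delta=4^{-\Lambda}/8$.

\emph{Step 1 (a walk and a potential).} For $x\in\Omega$ we run a walk from $x$, together with a function $d:\{0,1\}^n\to\{0,1,\dots,\infty\}$. Initially $d$ is $0$ on $\Omega$ and $\infty$ elsewhere. Write $z^i=z\oplus\{i\}$. When coordinate $i$ is explored, call the step \emph{steep} if the current position $z$ satisfies $d(z^i)\ge d(z)+2$. Each step has one of three types.
\begin{itemize}[leftmargin=2em]
\item Type $\exists$, if $i\in Y'$. Replace $d(v)$ by $\min\{d(v),d(v^i)+1\}$ for all $v$ simultaneously. If the step is steep, the walk flips $i$ with probability $\lambda$.
\item Type $\forall$, if $i\in W'$ and the step is not steep. Replace $d(v)$ by $\max\{d(v),d(v^i)-1\}$ for all $v$ simultaneously.
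\item Type $\circ$, otherwise. Leave $d$ unchanged, and put $i$ in $F$ if the step is steep.
\end{itemize}
The walk makes no other moves. Let $b$ be its number of flips. The value of $d$ at the walk's position rises by one at a flip and never rises otherwise, so it ends at most $b$.

By induction on the steps, the following holds for every $v$ with $d(v)<\infty$. Each set $V$ of $\forall$-coordinates admits a set $B$ of $\exists$-coordinates with $v\oplus V\oplus B\in\Omega$ and $|B|\le d(v)+|V|$. At an $\exists$-step, use the point that attains the minimum. At a $\forall$-step with $i\in V$, use $v^i$, whose old value is at most the new value at $v$ plus one.

The $\forall$-coordinates are exactly $W'\setminus F$. Apply the last statement at the end of the walk and add the walk's own flips. This gives repairs of $x\oplus V$ of size at most $2b+|V|$. By Markov's inequality, it now suffices to show
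\begin{equation}\label{eq:moment}
\E\big[\indic_\Omega(x)\,2^{|F|+\Lambda b}\big]\le1 .
\end{equation}

\emph{Step 2 (counting walks).} Fix a complete sequence of types. It determines the labels, hence the explored coordinates, and also every successive function $d$. Let $m(v)$ be the sum of $4^{-(\text{number of flips})}$ over all walks that start in $\Omega$, are compatible with the types so far, and are now at $v$. We claim that $m(v)\le2^{-d(v)}$ at all times.

This holds initially, and $\circ$-steps change nothing. A $\forall$-step discards the walks at points where it would be steep and leaves $d$ unchanged at all other points. At an $\exists$-step, consider a pair $\{v,v^i\}$. Nothing changes unless, say, $d(v)=a<\infty$ and $d(v^i)\ge a+2$. In that case $m(v)$ and $d(v)$ are unchanged, $d(v^i)$ becomes $a+1$, and $m(v^i)$ becomes at most $2^{-a-2}+2^{-a}/4=2^{-a-1}$. This proves the claim. In particular $\sum_v m(v)\le2^n$.

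\emph{Step 3 (change of measure).} Let $e$ be the number of steep $\exists$-steps, and put $Z=8^{|F|}(1-\lambda)^e$. Whether a step is steep is known before its label is revealed, and $8\delta+(1-\delta)(1-\lambda)\le1$. Hence $\E[\indic_\Omega(x)Z]\le1$.

Let $\pi$ be the law on complete type sequences under which each step has type $\exists$, $\forall$ or $\circ$ with probabilities $1-\delta$, $\delta/2$ and $\delta/2$. The actual probability of a type sequence together with a compatible walk is $2^{-n}$ times its $\pi$-probability, times one factor for each steep step. The factor is $2$ for type $\circ$, $1-\lambda$ for type $\exists$ without a flip, and $\lambda$ for a flip. After weighting by $4^{|F|+\Lambda b}/Z$, these factors become
\[
1,\qquad 1,\qquad \lambda4^\Lambda/(1-\lambda)\le1/4 .
\]
Step 2 therefore gives $\E[\indic_\Omega(x)4^{|F|+\Lambda b}/Z]\le1$. The Cauchy--Schwarz inequality yields \eqref{eq:moment}.
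\end{proof}

The function $G_{x,R}$ inspects only perturbations of size at most $2u$, so it can overlook a wider term. The next lemma shows that in this case part of the term can be guessed.

\begin{lemma}[Exits]\label{lem:exits}
In any state one can affordably compute a family $\mathcal P$ of $2^{O(w)}$ subsets of $W$, each of size $2u$. If the state is aligned with $T$, then with probability at least $1-2^{-w}$ either some member of $\mathcal P$ contains at least $u$ variables of $T$, or $\E_Q[\indic_T\,\nu]\le\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1 (construction).} Put $\theta=2^{-w}\eta$. For $j=1,\dots,\lfloor w/u\rfloor$ we build a family $\mathcal P_j$ and sets $A_j^R$. Call a $2u$-set $V\subseteq W$ a \emph{$j$-exit} at $(z,R)$ if $z\oplus U\in A_{j-1}^R$ for every $u$-subset $U$ of $V$. Define
\[
A_j^R=A_{j-1}^R\cup\{z:\text{more than $2^w$ members of $\mathcal P_j$ are $j$-exits at }(z,R)\}.
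\]
Start with $\mathcal P_j$ empty. Call $V$ \emph{eligible} if it shares fewer than $u$ elements with each current member. For every eligible $V$, estimate
\[
p_j(V)=\Pr_{z\in Q,\,R}\big[V\text{ is a $j$-exit at }(z,R),\ z\notin A_j^R\big]
\]
to within $\theta/4$. If some estimate exceeds $3\theta/4$, add that $V$ to $\mathcal P_j$ and repeat. At termination, every eligible $V$ has $p_j(V)\le\theta$. Output $\mathcal P=\bigcup_j\mathcal P_j$.

Consider the number of members of $\mathcal P_j$ that are $j$-exits at $(z,R)$, capped at $2^w+1$. Each addition raises its mean by at least $\theta/2$, so $|\mathcal P_j|\le2^{w+2}/\theta=2^{O(w)}$. Membership in $A_j^R$ is thus decided by $2^{O(w)}$ memberships in $A_{j-1}^R$, at distance at most $u$. There are at most $\Lambda$ levels, $w^{O(u)}$ candidates $V$, and $w^{O(u)}$ possible repairs. The construction is therefore affordable by Remark~\ref{rem:est}.

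\emph{Step 2 (every $A_j^R$ is disjoint from $T$).} For $j=0$ this holds because $A^R\subseteq A$ and repairs do not touch $I\subseteq X$. Suppose it holds for $j-1$ and that $z\in T\cap A_j^R$. Members of $\mathcal P_j$ that meet $I$ in at least $u$ elements have distinct intersections with $I$, so there are at most $2^w$ of them. Hence some $j$-exit at $(z,R)$ contains a $u$-set $U$ disjoint from $I$. Then $z\oplus U\in T\cap A_{j-1}^R$, a contradiction.

\emph{Step 3 (the dichotomy).} Assume that no member of $\mathcal P$ contains $u$ variables of $T$. Then every $2u$-subset of $I\cap W$ is eligible at every level.

Let $z\in T$, let $x$ agree with $z$ outside $W$, and suppose $G_{x,R}(z_W)=1$. Let $V_x\subseteq I\cap W$ be the set of variables on which $x$ violates $T$. Since $x\oplus V_x\in T$, Step 2 lets us choose a minimal $V\subseteq V_x$ with
\[
x\oplus V\notin A^R_{\lfloor|V|/u\rfloor}.
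\]
Because $G_{x,R}(z_W)=1$, we have $|V|>2u$. Put $j=\lfloor|V|/u\rfloor$. Deleting any $u$ elements of $V$ lowers the level to $j-1$. By minimality, the first $2u$ elements of $V$ form a $j$-exit at $(x\oplus V,R)$, while $x\oplus V\notin A_j^R$.

For each fixed $V\subseteq I\cap W$, this event has probability at most $\theta$ over uniform $x\in Q$ and $R$. A union bound over $V$ gives $\E_Q[\indic_T\nu]\le2^w\theta=\eta$.
\end{proof}

\begin{lemma}[Containers]\label{lem:containers}
In any state one can affordably compute a list $\mathcal K$ of $2^{O(w)}$ pairs $(S_1,K)$, with $S_1\subseteq W$ and $|K|=O(w^6)$. With probability at least $1-2^{-w}$, every $S$ with $|\hat\nu(S)|\ge\eta$ satisfies $S\cap W=S_1$ and $S\setminus W\subseteq K$ for some listed pair.
\end{lemma}

\begin{lemma}[Fitting the surrogate]\label{lem:fit}
Given a state and a list $\mathcal S$ of $2^{O(\Lambda w)}$ sets, one can affordably compute a function $g:Q\to[0,1]$ of circuit size $\poly(n)2^{O(w)}$ such that, with probability at least $1-2^{-w}$:
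\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $|\hat g(S)-\hat\nu(S)|\le\eta$ whenever $S\in\mathcal S$ or $|\hat g(S)|\ge\eta$;
\item $\E_Q\big[\nu\,\indic[g\le\tau]\big]\le\tau+\eta$.
\end{enumerate}
\end{lemma}

\begin{definition}[Trial]\label{def:trial}
A \emph{trial} constructs the test of Lemma~\ref{lem:core}, places each coordinate in $X$ independently with probability $\delta$, and starts with $\sigma$ and $H$ empty. It then performs at most $2\Lambda$ rounds. In each round it selects $W\subseteq(X\cap H)\setminus\dom\sigma$ by fresh fair coins, computes $\mathcal P$ and $\mathcal K$, and takes one of three actions uniformly at random.
\begin{itemize}[leftmargin=2em]
\item \emph{Fix.} Extend $\sigma$ by a uniformly random partial assignment to a uniformly random member of $\mathcal P$.
\item \emph{Grow.} Add $K$ to $H$, for a uniformly random pair $(S_1,K)\in\mathcal K$.
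\item \emph{Output.} Apply Lemma~\ref{lem:fit} to
\[
\mathcal S=\{S_1\cup S_2:\ (S_1,K)\in\mathcal K,\ S_2\subseteq K,\ |S_2|<u\},
\]
return the indicator $h$ of $\{z\in Q:g(z)\le\tau\}$, and stop.
\end{itemize}
The trial aborts if its action is unavailable or if a stated size or time bound is exceeded. Every trial is therefore affordable.
\end{definition}

For the analysis, fix a term $T$ with variable set $I$, where $|I|\le w$. In the \emph{guided} trial, $X$ is conditioned to contain $I$, and each $W$ is conditioned to contain $(I\cap H)\setminus\dom\sigma$. The actions are chosen as follows. If a member of $\mathcal P$ contains at least $u$ variables of $T$, fix the literals of $T$ on the first such member. Otherwise, if a listed $K$ contains at least $u$ elements of $I\setminus H$, add the first such $K$ to $H$. Otherwise, output.

All guided states are aligned with $T$. Each of the first two actions occurs at most $w/u\le\Lambda/4$ times, so the guided trial does not run out of rounds.

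\begin{lemma}[Coverage]\label{lem:cover}
For each fixed round, with probability at least $1-2^{-w}$ the guided trial either stops earlier or reaches a state with
\[
\Pr_{z\in\{0,1\}^n}\big[z\in A,\ \nu(z)<\kappa/4\big]\le2^{-2w}.
\]
\end{lemma}

\begin{proof}
Fix all randomness of the trial except the labels outside $I$ and the coins that select $W$ in this round. Each round reads labels only in its current $H$. Hence $H\setminus I$, listed in order of arrival, is an exploration of the kind allowed in Lemma~\ref{lem:repair}.

Call $(x,R)$ \emph{good} if $G_{x,R}=1$ on some subcube of $\{0,1\}^W$ that contains $x_W$ and has codimension at most $2k$. Apply Lemma~\ref{lem:repair} with $\Omega=A^R$. Whenever it supplies a set $F$, the subcube that agrees with $x$ on $(F\cup I)\cap W$ shows that $(x,R)$ is good. By Markov's inequality, with probability at least $1-2^{-w}$ the state satisfies
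\[
\Pr_{x,R}\big[x\in A^R,\ (x,R)\text{ is not good}\big]\le2^{w-k}.
\]

Now fix $R$ and the coordinates outside $W$, and work in $\{0,1\}^W$. Let $\Gamma$ be the set of good points at which $\nu_R<\kappa$. We claim that $\Gamma$ has measure at most $3\cdot2^{-k}$. Choose a witnessing subcube $C_x$ for each $x\in\Gamma$, and call it \emph{thin} if $C_x\cap\Gamma$ has measure less than $2^{-k}/M$. The union of the thin subcubes is a DNF of width $2k$. By (T2), at most $M$ of them cover this union up to measure $2^{-k}$. So the points of $\Gamma$ whose subcube is thin have measure at most $2\cdot2^{-k}$. If the claim failed, we would get
\[
\kappa\ \ge\ \E[\indic_\Gamma\,\nu_R]\ \ge\ \Pr_{x,y}[x\in\Gamma,\ y\in C_x\cap\Gamma]\ >\ 2^{-k}\cdot2^{-k}/M=\kappa,
\]
which is impossible.

It follows that $\Pr_{z,R}[z\in A^R,\ \nu_R(z)<\kappa]\le2^{w-k+1}$. Outside a set of $z$ of measure $2^{w-k+3}$, this event has conditional probability at most $1/4$. By Lemma~\ref{lem:core}(i), we then have $\nu\ge\kappa/4$ on all of $A$ apart from measure $2^{w-k+3}+2^{-k}\le2^{-2w}$.
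\end{proof}

\begin{proposition}[Isolating one term]\label{prop:term}
Let $T$ be a term of $f$ with at most $w$ literals. With probability at least $2^{-O(\Lambda w)}$, a trial returns a function $h$ with
\[
\Pr_z[z\in T,\ h(z)=0]\le2^{-w}\qquad\text{and}\qquad\Pr_z[z\in A,\ h(z)=1]\le2^{-w}.
\]
\end{proposition}

\begin{proof}
Conditioning on $I\subseteq X$ costs a factor of at most $\delta^{-w}=2^{O(\Lambda w)}$, once. In each round, the conditioning of $W$ and the choice of action cost a factor $2^{O(w)}$. So every outcome of the guided trial retains at least a $2^{-O(\Lambda w)}$ fraction of its probability in the actual trial.

With probability at least $0.99-8\Lambda2^{-w}\ge1/2$, the conclusions of all the lemmas hold throughout the guided trial. Consider its last round. Since no literals were fixed, Lemma~\ref{lem:exits} gives $\E_Q[\indic_T\nu]\le\eta$.

Let $S\subseteq I\setminus\dom\sigma$ satisfy $|\hat\nu(S)|\ge\eta$. Alignment gives $S\setminus W\subseteq I\setminus H$, and Lemma~\ref{lem:containers} places $S\setminus W$ in a set $K$ listed with $S\cap W$. Since $H$ was not enlarged, $|S\setminus W|<u$, and so $S\in\mathcal S$.

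Thus for every $S\subseteq I\setminus\dom\sigma$, either Lemma~\ref{lem:fit}(i) applies or both $|\hat g(S)|$ and $|\hat\nu(S)|$ are below $\eta$. In both cases $|\hat g(S)-\hat\nu(S)|\le2\eta$. On $Q$, the Fourier expansion of $\indic_T$ is supported on these sets and has $\ell_1$ norm one. Hence $\E_Q[\indic_Tg]\le3\eta$. As $T\subseteq Q$,
\[
\Pr[z\in T,\ h(z)=0]\le3\eta/\tau=2^{-w}.
\]
Finally, Lemmas~\ref{lem:cover} and~\ref{lem:fit}(ii) give
\[
\Pr[z\in A,\ h(z)=1]\le2^{-2w}+4(\tau+\eta)/\kappa\le2^{-w}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $2^{O(\Lambda w)}$ independent trials. With probability at least $0.9$, their outputs include a function as in Proposition~\ref{prop:term} for every term with at most $w$ literals. We make all the following estimates from fresh examples, to within $2^{-w}$ and with total failure probability at most $0.1$.

Discard the outputs whose estimated mass on $A$ exceeds $2\cdot2^{-w}$. Starting from the empty disjunction, keep adding a remaining output whose estimated mass on the uncovered positive points is at least $\varepsilon/(3s)$. Recall that $2^{-w}\le\varepsilon^2/(1024s^2)$. Each addition covers new mass at least $\varepsilon/(4s)$, so there are at most $4s/\varepsilon$ additions. The false positives therefore have mass at most $12s2^{-w}/\varepsilon\le\varepsilon/4$.

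At termination, each term with at most $w$ literals has uncovered mass at most $\varepsilon/(2s)+2^{-w}$, and each wider term has mass at most $2^{-w}$. So the false negatives have mass at most $3\varepsilon/4$. The disjunction has size $\poly(n)2^{O(w)}$, the radius is $O(w)$, and the time is $\poly(n)2^{O(w\sqrt{\log w})}$.
\end{proof}

\section{Where the Time Goes}\label{sec:cost}

\paragraph{The direct search.} The search of \citet{afk} keeps a set $U$ as long as $\sum_{S\supseteq U}\hat f(S)^2$ is large. A sharper analysis alone would not speed it up. Let $f$ be the disjunction of $\ell$ parities on disjoint blocks of $\ell$ variables, a DNF with $\ell2^{\ell-1}$ terms. Its nonconstant nonzero coefficients all have magnitude $2^{-\ell}$, and one of them involves all $\ell^2$ variables. Any threshold low enough to retain these coefficients retains all $\binom{\ell^2}{\ell}\ge\ell^\ell$ sets of size $\ell$.

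\paragraph{Exhaustive search.} Our learner enumerates only sets of size $O(u)$, within universes of size $\poly(w)$. These are the repairs, the perturbations, the exits and the sets $S_2$. This costs $2^{O(w\log w/\Lambda)}$.

\paragraph{Sparsity and rounds.} Repairs of size $O(w/\Lambda)$ come at the price of a set $X$ of density $2^{-\Theta(\Lambda)}$, which contains a given term with probability $2^{-O(\Lambda w)}$. Because Lemma~\ref{lem:repair} allows adaptive exploration, one set $X$ serves all rounds. The $O(\Lambda)$ rounds of guessing and the $O(\Lambda)$ levels of exits cost $2^{O(w)}$ each. The exponent is thus $w\cdot O(\Lambda+\log w/\Lambda)$, which explains the choice of $\Lambda$.

\section{Related Work}

\paragraph{Local queries.} The closest result is that of \citet{afk}. The weights used in Lemma~\ref{lem:containers} are theirs, and related weights appear in the random-walk algorithm of \citet{bmos}. \citet{bds} read terms off the sensitive coordinates of positive examples, assuming that suitable ``evident'' examples occur. Lemma~\ref{lem:core}(ii) uses the same observation to collect parts of terms, with no such assumption. They also show that, over arbitrary distributions, even $n^{0.99}$-local queries do not help to learn DNF.

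\paragraph{Reconstruction from coefficients.} \citet{kst} and \citet{feldman} learn a DNF from its large low-degree coefficients. The iteration in Lemma~\ref{lem:fit} follows \citet{feldman} and \citet{ttv}, with one additional test of the calibration type studied by \citet{hkrr}. Covering one term at a time with few false positives is the reduction of \citet{kkm}.

\paragraph{Coding and shattering.} The counting in Lemma~\ref{lem:repair} is related to the satisfiability coding lemma of \citet{ppz}. Its coordinatewise minima and maxima are a weighted form of the induction behind the shattering inequality of \citet{pajor}. The weights keep the witnesses close to the starting point, as local queries require.

\section{Open Problems}

\subsection{Polynomial time}

The question of \citet{afk} remains open. With constant $\Lambda$, the guessing in our algorithm has polynomial cost, but the exhaustive searches range over sets of size $\Theta(w)$. A faster way to find repairs, exits and small coefficients within containers would lower the exponent further.

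\subsection{Other distributions}

The counting of walks and the Fourier estimates both use uniformity. It would be interesting to obtain the same bound under the locally smooth distributions of \citet{afk}.

\section{Conclusion}

Polynomial-size DNF formulas can be learned under the uniform distribution in time $n^{O(\sqrt{\log\log n})}$ from queries that change $O(\log n)$ bits of an example. The gain comes from short repairs, which extend the information at one negative example to a large subcube. When this extension fails to isolate a term, it exposes enough of the term for the search to finish in $O(\sqrt{\log\log n})$ rounds.

\appendix

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
(i) Let $P$ contain each coordinate with probability $p=4kq=1/(80k)$, and split $P$ uniformly at random into $4k$ parts. Each part is distributed as $R$. Suppose $x\in A$ and $\Pr_R[x\in A^R]<1/2$. The number of parts that contain a set $B$ with $f(x\oplus B)=1$ has mean above $2k$, so it is at least $k$ with probability at least $1/3$. In that event, fixing the coordinates outside $P$ as in $x$ leaves a function with $k$ disjoint sensitive blocks, and hence with decision-tree depth at least $k$.

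For uniform $x$ this is a random restriction. It falsifies all terms with more than $4k$ literals except with probability $s(0.6)^{4k}\le4^{-k}$. By (T1), the other terms leave depth at least $k$ with probability at most $(20pk)^k=4^{-k}$. The points in question therefore have measure at most $6\cdot4^{-k}\le2^{-k}$.

(ii) Draw $O(t2^{6t})$ examples. For each positive example $z$, find $\mathrm{Sens}(z)=\{i:f(z^i)=0\}$. If this set has at most $4t$ elements, list all its subsets of size at most $k$. The test accepts $(x,R)$ if $f(x)=0$ and $f(x\oplus B)=0$ for every listed $B\subseteq R$.

The test can err only when $x\in A\setminus A^R$. In that case take a minimal $B\subseteq R$ with $f(x\oplus B)=1$, and a term satisfied by $z=x\oplus B$. By minimality, $B$ is the set of variables on which $x$ violates that term, and $B\subseteq\mathrm{Sens}(z)$. Moreover $\mathrm{Sens}(z)$ lies within the variables of the term. An error requires $B$ to be unlisted.

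The probability that some term with more than $4t$ literals is violated only inside $R$ is at most $s(0.6)^{4t}\le2^{-t}$. The other terms give at most $s2^{4t}\le2^{5t}$ candidates for $B$. A candidate with $|B|>k$ lies in $R$ with probability at most $q^k\le2^{-6t}$. For a candidate with $|B|\le k$, put
\[
p_B=\Pr_z\big[f(z)=1,\ B\subseteq\mathrm{Sens}(z),\ |\mathrm{Sens}(z)|\le4t\big].
\]
With probability at least $0.99$, all candidates with $p_B\ge2^{-6t}$ are listed. Since $x\oplus B$ is uniform, each remaining candidate accounts for error probability at most $2^{-6t}$. The total error is at most $3\cdot2^{-t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:containers}]
Let $J=[n]\setminus(W\cup\dom\sigma)$. For $S_1\subseteq W$ define functions on $Q$ by
\[
\phi_R(x)=\widehat{G_{x,R}}(S_1),\qquad \phi=\E_R\phi_R .
\]
By Definition~\ref{def:nu}, $\hat\nu(S_1\cup S_2)=\hat\phi(S_2)$ for every $S_2\subseteq J$.

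\emph{Step 1 (the part inside $W$).} If $|\hat\nu(S_1\cup S_2)|\ge\eta$, then $|\phi_R(x)|\ge\eta/2$ with probability at least $\eta/2$ over $(x,R)$. By Parseval's identity there are at most $\eta^{-2}$ such coefficients. Draw $O(w/\eta)$ pairs $(x,R)$. For each pair, $w^{O(u)}$ membership tests for $A^R$ determine $G_{x,R}$ on all of $\{0,1\}^W$, so (T3) applies without further queries. With failure probability at most $2^{-2w}$, we obtain $2^{O(w)}$ sets that include all the required $S_1$. Fix one of them.

\emph{Step 2 (few extensions).} The function $\phi_R$ is invariant under flips in $R\cap J$. Hence $\hat\phi_R(S)=0$ unless $R$ avoids $S\cap J$, and Cauchy--Schwarz gives
\[
\hat\phi(S)^2\le(1-q)^{|S\cap J|}\,\E_R\hat\phi_R(S)^2 .
\]
Choose $D=O(w^3)$, with $D\ge2$, such that $v(1-q)^v\le\eta^2/2$ for all $v>D-1$. For $U\subseteq J$ put $a(U)=\sum_{S\supseteq U}\hat\phi(S)^2$. If $a(U)\ge\eta^2/2$, then
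\begin{equation}\label{eq:extend}
\sum_{i\in J\setminus U}a(U\cup\{i\})\ \le\ \sum_{S\supseteq U}|S\cap J|\,\hat\phi(S)^2\ \le\ (D-1)a(U)+\eta^2/2\ \le\ D\,a(U).
\end{equation}

We also have $a(U)=\E_x\big[\big(\E_{B\subseteq U}(-1)^{|B|}\phi(x\oplus B)\big)^2\big]$, with $B$ uniform. Thus $a(U)$ is the mean of the product of two copies of $(-1)^{|B|}\chi_{S_1}(y)G_{x\oplus B,R}(y)$, which share $x$ and use independent $(B,R,y)$. For $|U|=O(w)$, Remark~\ref{rem:est} provides an estimate $\tilde a(U)$ to within $\eta^2/(100D)$.

\emph{Step 3 (the containers).} Let $j_0=\lfloor\log_D\eta^{-2}\rfloor=O(w)$. Starting from the empty set, grow sets one element at a time up to size $j_0$, keeping those with $\tilde a(U)\ge3\eta^2/4$. Since $a$ can only decrease as $U$ grows, this keeps every $U$ of size at most $j_0$ with $a(U)\ge\eta^2$. It keeps only sets with $a(U)\ge\eta^2/2$. By \eqref{eq:extend}, the kept sets of size $j$ have total weight at most $D^j$, so at most $4\eta^{-4}$ sets are kept. For each of them, list $S_1$ together with
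\[
K(U)=U\cup\big\{i\in J\setminus U:\ \tilde a(U\cup\{i\})\ge\tilde a(U)/(2D)\big\}.
\]
Every $i$ with $a(U\cup\{i\})>a(U)/D$ belongs to $K(U)$. Every $i\in K(U)\setminus U$ has $a(U\cup\{i\})\ge a(U)/(3D)$, so \eqref{eq:extend} gives $|K(U)|\le j_0+3D^2=O(w^6)$.

Finally, suppose $|\hat\phi(S_2)|\ge\eta$. Start with $U$ empty, and add an element $i\in S_2\setminus U$ as long as one satisfies $a(U\cup\{i\})\le a(U)/D$. Since $\eta^2\le a(U)\le1$ throughout, this stops after at most $j_0$ steps. The final $U$ is kept, and $S_2\subseteq K(U)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Start with $g=0$. In each iteration, apply (T3) to the explicit function $g$ with threshold $\eta$. Take as tests the characters it lists, the characters $\chi_S$ with $S\in\mathcal S$, and $\indic[g\le\tau]$. For each test $\psi$, estimate $\E_Q[(\nu-g)\psi]$ to within $\eta/4$. This is possible because $\E_Q[\nu\psi]$ is the mean of $G_{x,R}(y)\psi(z)$, where $y$ is uniform and $z$ is $x$ with its $W$-coordinates replaced by $y$.

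If an estimate exceeds $3\eta/4$ in magnitude, add $\pm(\eta/2)\psi$ to $g$ with the matching sign, and clip the result to $[0,1]$. The true correlation is at least $\eta/2$ in magnitude, and clipping does not increase the distance to $\nu$. So $\E_Q[(\nu-g)^2]$ falls by at least $\eta^2/4$. There are therefore at most $4/\eta^2$ updates, which bounds the time and the circuit size.

At termination every test has correlation at most $\eta$ in magnitude with $\nu-g$. The characters give (i), and the last test gives (ii).
\end{proof}

\end{document}
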